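# Learning Arbitrary Causal Networks With Experimental Intervention: Regression and Greedy Elimination

Claude

*Autonomous unpublished manuscript*

We consider the design in which each of $p$ variables is randomized in $m$ experimental units. Existing finite-sample guarantees for learning a causal network from such data rely on a parametric model, a sparse graph, or a form of faithfulness. We show that, without any of these assumptions, the problem reduces in polynomial time to ordinary regression. For every causal Bayesian network with bounded conditional densities, and so for every discrete network, a greedy algorithm using $p(p+1)/2$ regressions recovers the causal mechanisms with average squared error $O(\sqrt{\log p/m})$, plus the error of the regressions. We also prove that the logarithmic number of replicates is optimal. If $m\le \frac12\log p$, every method fails on some binary network, even with $2^{p^{1/5}}$ calls to an almost exact regression routine. For Gaussian networks, the algorithm needs only the experimental data and applies to dense and ill-conditioned models.

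KEY WORDS: Causal ordering; Experimental data; Faithfulness; Query complexity; Structure learning.

## 1. INTRODUCTION

A causal Bayesian network assigns to each variable a mechanism, which is its conditional distribution given its parents in a directed acyclic graph (DAG). Every ordering of the variables gives a factorization of the observational distribution, and experiments are needed to decide which factorization is causal. When there are many variables, each experiment can be repeated only a few times.

Fu and Zhou (2013) studied this problem for linear Gaussian networks, with one block of experimental data per node. Their theory fixes $p$, excludes cancellation between causal paths, and concerns a local maximizer that their algorithm is not known to find. Their experiments suggested that much more is possible. Five replicates per node worked well with 200 nodes, and the method gave reasonable results on discrete data. They left open both a theory for growing $p$ and a principled treatment of other data types. The underlying question is how many replicates an efficient method needs, and for which networks.

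Later work gives partial answers. Gu, Fu, and Zhou (2019) extended the penalized likelihood to a multi-logit model, and Hauser and Bühlmann (2015) proved consistency of the Gaussian BIC for fixed $p$. Hütter and Rigollet (2020) and Zhang and Li (2026) obtained finite-sample rates for sparse linear models. Acharya et al. (2018) learned all interventional distributions of a discrete network whose graph is known and has bounded degree. For an unknown graph, Bello and Honorio (2018) recovered the transitive reduction from logarithmically many replicates, provided that every parent has a sizable marginal effect on its child. Chevalley, Schwab, and Mehrjou (2025) and Mazaheri, Zhang, and Uhler (2026) also read the ordering from changes in marginal distributions, under other variants of faithfulness. The closest method to ours is that of Lippe, Cohen, and Gavves (2022), which fits conditional distributions to observational data and scores them on experimental data. Its convergence theory assumes conditions on population likelihood gains.

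There are two difficulties in the general case. First, a mechanism may have exponentially many parameters and no marginal effect, so a few replicates cannot estimate it directly. Second, without a minimum signal strength some mistakes in the ordering are unavoidable, and each mistake changes the conditional distributions examined afterward.

In this article, we overcome both difficulties with an identity that expresses the total error of any ordering as a sum of one-dimensional scores. The scores can be kept small greedily, whatever mistakes were made earlier. We then show that no efficient reduction to regression has a better dependence on $p$. To our knowledge, these are the first such results for networks with unrestricted graphs and mechanisms. Section 2 formulates the problem, and Section 3 describes the algorithm. Section 4 gives the upper and lower bounds, Section 5 treats Gaussian networks, and Section 6 discusses what remains open. All proofs are in the Appendix.

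## 2. PROBLEM FORMULATION

### 2.1 Causal Networks and Experiments

Let $V=\{1,\dots,p\}$, and let $X_j$, $j\in V$, take values in standard Borel spaces. When $X_j$ is randomized, it is drawn from a known distribution $q_j$. All densities are taken with respect to the $q_j$ and their product. We use one symbol for a distribution and its density.

The network consists of an unknown DAG and mechanisms $f_1,\dots,f_p$, where $f_j(x)$ is the conditional density of $x_j$ given $x_{\mathrm{pa}(j)}$. The observational distribution and the distribution under intervention on $X_j$ are

$$P=\prod_{i}f_i,\qquad P_j=\prod_{i\ne j}f_i. \tag{1}$$

In particular, $P=f_jP_j$. The experimental data consist of $n=mp$ independent rows, where block $j$ contains $m$ rows from $P_j$.

Our only assumption on the network is that $f_j\le K$ for all $j$. If the variables have at most $k$ levels and are randomized uniformly, this always holds with $K=k$. The graph may be complete, and the mechanisms may be deterministic. We measure the error of estimates $\hat f_j$ by

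$$L=\frac1p\sum_{j=1}^p E_{P_j}\big(\hat f_j-f_j\big)^2. \tag{2}$$

### 2.2 Regression as a Black Box

For $j\in V$ and $A\subseteq V\setminus\{j\}$, a regression routine returns a conditional density $g_{j,A}(x)\le K$ of $x_j$ given $x_A$. It is trained on data independent of the $p$ blocks, and we condition on those data. Its excess log-loss is

$$e(j,A)=E_P\log\frac{P(X_j\mid X_A)}{g_{j,A}(X)}.$$

**Definition 1.** The routine is *$\kappa$-accurate* if $e(j,A)\le\kappa$ for all $j$ and $A$.

This requirement involves only prediction under $P$. It says nothing about accuracy under any $P_j$.

For an ordering $\pi$ of $V$, let $\pi_j$ be the set of nodes preceding $j$, and let $G_\pi=\prod_j g_{j,\pi_j}$. By the chain rule, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P\|G_\pi)=\sum_j e(j,\pi_j). \tag{3}$$

## 3. ELIMINATION ALGORITHM

### 3.1 Single-Node Score

Define

$$S_j(A)=E_{P_j}\,g_{j,A}(X),$$

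and let $\hat S_j(A)$ be the average of $g_{j,A}$ over block $j$. The score measures how well the observational predictor guesses the randomized value of $X_j$, with 1 corresponding to chance. Write $D(a,b)=a\log(a/b)-a+b\ge0$.

**Proposition 1.** (a) If $A$ contains no descendant of $j$, then $S_j(A)=1$.

(b) For every ordering $\pi$,

$$\sum_j E_{P_j}D(f_j,g_{j,\pi_j})=\sum_j\{S_j(\pi_j)-1\}+\mathrm{KL}(P\|G_\pi). \tag{4}$$

*Remark 1.* For one node, $E_{P_j}g-E_P\log g$ is the criterion of Nguyen, Wainwright, and Jordan (2010) for estimating the density ratio $P/P_j$. Minimizing it directly would require a sample size that grows with the complexity of $f_j$. The point of (4) is that the logarithmic terms telescope along every ordering, correct or not. A score near 1 says little about its own node, but scores near 1 at all nodes certify the whole model.

### 3.2 Description of the Algorithm

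**Algorithm 1.** Greedy Elimination

1. Set $U=V$.
2. Compute $\hat S_j(U\setminus\{j\})$ for every $j\in U$.
3. Take the node $j$ with the smallest score, breaking ties by index. Set $\hat\pi_j=U\setminus\{j\}$ and remove $j$ from $U$.
4. Repeat Steps 2 and 3 until $U$ is empty. Output the ordering $\hat\pi$ and the estimates $\hat f_j=g_{j,\hat\pi_j}$.

The algorithm uses $p(p+1)/2$ regressions and evaluates each on $m$ rows. Building an ordering one node at a time is a familiar strategy for observational data with restrictions on the noise (Peters et al. 2014; Ghoshal and Honorio 2018; Gao, Ding, and Aragam 2020). Those analyses require every step to be correct, whereas ours does not.

### 3.3 Practical Considerations

The design of Fu and Zhou (2013) has no observational rows. The regressions can instead be trained on separate experimental rows, pooled without regard to their targets.

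**Proposition 2.** Let $\bar P=p^{-1}\sum_jP_j$. Every density $G$ satisfies

$$\mathrm{KL}(P\|G)\le K\,\mathrm{KL}(\bar P\|G)+K+\log K.$$

Pooling therefore changes the regression error per node by at most a constant factor and an additive $O(1/p)$.

## 4. THEORETICAL PROPERTIES

For $0<\gamma<1$, put $\eta=K\sqrt{\log(2p^2/\gamma)/(2m)}$.

**Theorem 1.** For every network of Section 2.1, with probability at least $1-\gamma$, Algorithm 1 has error

$$L\le 8K\eta+\frac{4K}{p}\,\mathrm{KL}(P\|G_{\hat\pi}).$$

If the routine is $\kappa$-accurate, then $L\le 8K\eta+4K\kappa$.

Thus $O(\varepsilon^{-2}\log p)$ replicates give error $\varepsilon$ plus the regression error. The complexity of the graph and mechanisms enters only through the regressions.

The same algorithm recovers a causal ordering exactly when the edges are strong enough. Call $U$ *ancestral* if it contains the parents of its members. Let $\Delta$ be the minimum of the conditional mutual information $I(X_j;X_{U\setminus\{j\}}\mid X_{\mathrm{pa}(j)})$ over ancestral sets $U$ and nodes $j\in U$ with a child in $U$.

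**Corollary 1.** If the routine is $\kappa$-accurate and $2\eta+\kappa<\Delta$, then $\hat\pi$ is a topological sort of the DAG with probability at least $1-\gamma$. Moreover, $\Delta>0$ for every strictly positive network on finite spaces in which each mechanism depends on each of its parents.

The estimates also predict experiments that were never performed. Let $P_I=\prod_{i\notin I}f_i$ be the distribution when all nodes in $I$ are randomized.

**Corollary 2.** Suppose also that $f_j\ge1/K$ for all $j$, and put $\hat w_j=\min(K,1/\hat f_j)$. The average, over sets $I$ of size $s$, of

$$\sup_{B}\Big|P_I(B)-E_P\Big[1_B\prod_{j\in I}\hat w_j\Big]\Big|$$

is at most $sK^s\sqrt L$.

We now show that the factor $\log p$ is necessary. Take binary variables randomized by fair coins, so that $K=2$.

**Definition 2.** A *black-box method with budget $N$* receives the $p$ experimental blocks, $N$ observational rows, and a test row $X\sim P$. It may evaluate $g_{j,A}(x)$ at $N$ adaptively chosen triples $(j,A,x)$, where $x\in\{0,1\}^p$ is arbitrary. It then outputs estimates $\hat f_j(X)$, $j\in V$. Its computation is otherwise unrestricted and may be randomized.

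**Theorem 2.** Let $p$ be a sufficiently large multiple of 6, let $m\le\frac12\log p$, and let $N=\lfloor2^{p^{1/5}}\rfloor$. For every black-box method with budget $N$, there are a binary network and a $(1/N)$-accurate routine such that

$$\frac1p\sum_jE\big\{\hat f_j(X)-f_j(X)\big\}^2\ge\frac1{400}. \tag{5}$$

Algorithm 1 is a black-box method with budget $mp^2+p$. Since $P\le2P_j$, its error in (5) is at most $2E(L)$. For every sufficiently small fixed error, Theorems 1 and 2 therefore show that **order $\log p$ replicates per node are necessary and sufficient** for methods with a polynomial budget.

*Remark 2.* The networks in Theorem 2 contain a long chain between a set of roots and a set of sinks. A regression reveals the chain only if its conditioning set separates the chain almost perfectly from one of these two sets. With too few replicates, no such set can be found. Hiding structure from all typical query sets follows the approach of Svitkina and Fleischer (2011) to submodular optimization.

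*Remark 3.* The absence of hidden variables is essential. Let $Z\in\{\pm1\}^r$ and hidden signs $H_1,\dots,H_r$ be independent and uniform. Let $X_j=H_j$ with probability $3/4$ and $X_j=-H_j$ otherwise. Let the sign $Y_j$ have conditional mean $s_j(Z)(1-2X_jH_j)/6$, where $s_j$ is an arbitrary sign function. The $p=3r$ observed variables are jointly uniform, but randomizing $X_j$ gives $E(Y_j\mid Z)=s_j(Z)/6$. No other experiment depends on $s_j$. With $m\le2^{p/3-1}$, the data carry no information about the sign of this effect for at least half of the values of $Z$.

## 5. GAUSSIAN NETWORKS

For linear Gaussian networks, the regression step is explicit. Let $X_j=\beta_j^TX+\varepsilon_j$, where $\beta_j$ is supported on $\mathrm{pa}(j)$ and the errors are independent $N(0,\sigma_j^2)$. Let $\Sigma$ be the observational covariance, and let $q_j=N(0,\tilde\sigma_j^2)$. In place of bounded densities, assume that

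$$K^{-1}\le\sigma_j^2\le\Sigma_{jj}\le K,\qquad K^{-1}\le\tilde\sigma_j^2\le K. \tag{6}$$

Pool the first $\lfloor m/2\rfloor$ rows of every block, and let $\hat\Sigma$ be their second-moment matrix. In Step 2 of Algorithm 1, compute from $\hat\Sigma$ the least squares coefficient $\hat\beta$ of $X_j$ on $X_{U\setminus\{j\}}$. Use as the score

$$\sum_h x_{hj}\,\hat\beta^Tx_h\Big/\sum_hx_{hj}^2, \tag{7}$$

where $h$ runs over the remaining rows of block $j$. Let $\hat\beta_j$ be the coefficient at the step when $j$ is removed. With rank-one updates of the inverse of $\hat\Sigma_{UU}$, the total cost is $O(np^2)$ arithmetic operations.

**Theorem 3.** There is a constant $C$, depending only on $K$, such that if (6) holds, $p\ge C$, and $m\ge C\log p$, then with probability at least $1-1/p$,

$$\frac1p\sum_j(\hat\beta_j-\beta_j)^T\Sigma(\hat\beta_j-\beta_j)\le C\Big(\sqrt{\frac{\log p}{m}}+\frac1{p^2}\Big).$$

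The estimator is thus consistent when $p\asymp n^c$ for any $0<c<1$, which is the range that Fu and Zhou (2013) raised for their own estimator. The theorem needs no sparsity, no bound on the condition number of $\Sigma$, and no restriction on path cancellation.

## 6. DISCUSSION

With logarithmically many experiments on each variable, learning the mechanisms of a causal network is no harder than fitting regressions, and no efficient reduction can use fewer in general. The regressions themselves may be difficult. For an unstructured distribution they can require exponentially many training rows, although these rows need not be experimental.

We have determined the optimal dependence on $p$, but we do not know whether the factor $\varepsilon^{-2}$ is optimal. The mechanisms in Theorem 2 are not bounded away from zero, and the theorem does not rule out an efficient method with bounded $m$ for uniformly positive or Gaussian networks. Finally, our loss averages over nodes, so it allows a small fraction of mechanisms to be estimated poorly.

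## APPENDIX: PROOFS

**Proof of Proposition 1.** Under $P_j$, the variable $X_j$ has law $q_j$ and is independent of its nondescendants. Integrating $g_{j,A}$ over $x_j$ gives (a). Since $f_jP_j=P$,

$$E_{P_j}D(f_j,g_{j,A})=E_P\log(f_j/g_{j,A})-1+S_j(A). \tag{A.1}$$

Take $A=\pi_j$, sum over $j$, and use $\prod_jf_j=P$ to obtain (b). □

**Proof of Proposition 2.** We have $P\le K\bar P$, so

$$\mathrm{KL}(P\|G)\le\log K+K\,E_{\bar P}\log_+(\bar P/G).$$

The last expectation equals $\mathrm{KL}(\bar P\|G)+E_{\bar P}\log_+(G/\bar P)$, and $E_{\bar P}\log_+(G/\bar P)\le E_{\bar P}(G/\bar P)\le1$. □

**Proof of Theorem 1.** Fix $j$, and consider a modified run in which $j$ stays in $U$ and is never eligible for removal. This run does not use block $j$, and it visits $p$ sets $U$. By induction, it visits the same sets as the actual run up to and including the step at which the actual run removes $j$.

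Condition on the other blocks and apply Hoeffding's inequality to these $p$ sets. A union bound over $j$ shows that, with probability at least $1-2p^2e^{-2m\eta^2/K^2}=1-\gamma$, every score computed by the algorithm is within $\eta$ of its population value.

Every nonempty $U$ contains a node with no descendant in $U$. Its population score is 1 by Proposition 1(a). The removed node has the smallest empirical score, and hence

$$S_j(\hat\pi_j)\le1+2\eta\quad\text{for all }j. \tag{A.2}$$

For $a,b\in[0,K]$, we have $D(a,b)\ge(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4K)$. The theorem follows from (3), (4), and (A.2). □

**Proof of Corollary 1.** Suppose that $U$ is ancestral and $j$ has a child in $U$. By (A.1),

$$S_j(U\setminus\{j\})-1\ge E_P\log(g_{j,U\setminus\{j\}}/f_j)\ge\Delta-\kappa>2\eta.$$

On the event (A.2), such a node is not removed. Thus $U$ remains ancestral throughout.

For the second claim, let $i\in U$ be a child of $j$. Let $B$ consist of the nodes of $U\setminus\{j\}$ that precede $i$ in a topological sort. By the chain rule, the information in the definition of $\Delta$ is at least $I(X_j;X_i\mid X_B)$. The conditional density of $X_i$ given $(X_j,X_B)$ is $f_i$. Under strict positivity, this information vanishes only if $f_i$ does not depend on $x_j$. □

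**Proof of Corollary 2.** Put $w_j=1/f_j$, so that $P_I=P\prod_{j\in I}w_j$. Replacing one factor at a time bounds the supremum by $K^{s-1}\sum_{j\in I}E_P|\hat w_j-w_j|$. Furthermore,

$$E_P|\hat w_j-w_j|=E_{P_j}\,\hat w_j\,\big|f_j-\max(\hat f_j,1/K)\big|\le K\,E_{P_j}|f_j-\hat f_j|.$$

Average over $I$ and apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** We draw a network at random and bound the average error, so we may assume that the method is deterministic. Set

$$p=6b,\quad w=\lceil p^{1/4}\rceil,\quad v=p^{2/3},\quad M=2^w,\quad\theta=2^{w-v},\quad\rho=2^{-3b}.$$

For large $p$, there are at most $M$ rows and $M$ queries. We call a quantity *negligible* if it is $O(2^{-w})$.

*Step 1: The networks.* Choose a uniformly random ordering of $V$. The first $2b$ nodes form the set $R$ of *roots*. The next $2b$ form the *chain* $C$, divided into $b$ consecutive pairs. The last $2b$ form the set $W$ of *sinks*.

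Independently for each $z\in\{0,1\}^R$, draw a *table* with two components:

- a *pattern*, which declares one member of each pair *bound* and the other *free*, by independent fair coins;
- for each bound node and each sink, a uniformly random Boolean function of the chain variables preceding it.

A string $x$ is *consistent* at a bound node or sink if its value there equals the corresponding function in the table of $x_R$. A *codeword* is a string that is consistent at all these nodes. The set $\mathcal C$ of codewords has $2^{3b}$ elements. Given the ordering and the patterns, each string is a codeword with probability $\rho$.

Define the mechanisms as follows. We set $f_j=1$ if $j$ is a root or is free, or if $x$ is inconsistent at an earlier bound node. Otherwise, for the bound node of pair $s+1$, we set

$$f_j=\frac{1+2^{s+1}}{1+2^s}\ \text{ at the consistent value},\qquad f_j=\frac1{1+2^s}\ \text{ at the other value},$$

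and for a sink we set $f_j=2$ at the consistent value and $f_j=0$ at the other.

The product telescopes. We get $P=1/2$ if some bound node is inconsistent, $P=(1+2^b)2^{2b-1}$ on $\mathcal C$, and $P=0$ elsewhere. Let $P'=\frac12+2^{3b-1}1_{\mathcal C}$, the equal mixture of the uniform distributions on $\{0,1\}^p$ and on $\mathcal C$. Then

$$P\le(1+2^{-b})P'. \tag{A.3}$$

Since $P$ dominates one half of the uniform distribution on $\mathcal C$, we may take the test row to be a uniform codeword, at the cost of a factor 2 in the error.

Call a pair *misordered* if the estimate at its bound node in the test row is at most the estimate at its free node. The true value is at least $3/2$ at the bound node and equals 1 at the free node. A misordered pair therefore contributes squared error at least $1/8$. It suffices to show that at least $b/4$ pairs are misordered with probability $1-o(1)$, because the left side of (5) then has average at least $(1-o(1))/384$.

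*Step 2: The regression routine.* Let $V_t$ consist of the roots and the first $t$ pairs. Put

$$F(A)=|A|-3b,\qquad F_t(A)=|A\cap V_t|-2b-t.$$

Call $A$ *generic* if $F_t(A)\le\max\{F(A),0\}-v$ for $t=0,\dots,b$. Call $A$ *large* if $F(A)\ge-w$, and *small* otherwise. A large generic set satisfies

$$|A\setminus V_t|-(b-t)=F(A)-F_t(A)\ge v-w,\qquad 0\le t\le b. \tag{A.4}$$

Let $g_{j,A}=1$ if $A$ is small and this choice has excess loss at most $1/N$. In all other cases, let $g_{j,A}$ be the conditional density under $P'$. Its excess loss is at most $\mathrm{KL}(P\|P')\le2^{-b}$. The routine is therefore always $(1/N)$-accurate.

We claim that, outside an event of negligible probability, $g_{j,A}=1$ whenever $A$ is small and $B=A\cup\{j\}$ is generic. Let $h_B$ be the density of the $B$-coordinates of a uniform codeword. Then $\int h_B^2$ is $2^{|B|}$ times the probability that two independent uniform codewords agree on $B$. Average over the tables and consider three cases.

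- Codewords with different root parts contribute at most 1.
- Equal codewords contribute $2^{F(B)}\le2^{-w}$.
- The codewords first differ in pair $t$ with probability $2^{-2b-t}$. Their later coordinates are then independent fair bits, since they use different entries of each function. This case contributes at most $2^{F_t(B)}\le2^{-v}$.

Hence $E\int|h_B-1|\le(2^{-w}+b2^{-v})^{1/2}$. Changing one of the $2^{2b}$ tables changes $\int|h_B-1|$ by at most $2^{1-2b}$. By the bounded differences inequality (McDiarmid 1989), this integral exceeds its mean by $2^{-w/2}$ with probability at most $\exp(-2^{2b-w-1})$. We may thus take a union bound over $B$.

By (A.3), the marginal densities $P^B$ of $P$ then satisfy $\int|P^B-1|=O(2^{-w/2})$ for all these sets. Since $P^B\le2P^A$, the excess loss of the constant 1 is

$$E_P\log(P^B/P^A)\le2\int|P^B-P^A|\le4\int|P^B-1|\le1/N.$$

This proves the claim.

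Define the *query set* of $(j,A,x)$ to be $A$ if $A$ is large and $A\cup\{j\}$ if $A$ is small. In the *list run* of the method, a small query is answered by 1. A large query is answered by listing all codewords in the cube $\{y:y_A=x_A\}$, from which the conditional density under $P'$ is computed. By the claim, it suffices to show that the following event has probability $o(1)$ in the list run:

$$\mathcal E=\{\text{some query set is not generic, or fewer than $b/4$ pairs are misordered}\}.$$

*Step 3: A simpler law for the rows.* Generate each training row as follows. With probability $1/2$, output a uniform string. Otherwise draw a uniform codeword, called the *source*, and copy it. If the row belongs to block $j$, and $j$ is bound or a sink, overwrite coordinate $j$ by a fair bit. If this changes a bound node, also replace all later coordinates by fair bits and call the row *broken*. The test row is its own source.

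For observational rows, this recipe has density $P'$. We compare its density in block $j$ with $P_j$.

- Suppose that $j$ is a root, is free, or follows an inconsistent bound node. Then the two densities are $P'$ and $P$.
- Otherwise, suppose that $j$ is the bound node of pair $s+1$. If $x$ is inconsistent at $j$, both densities are $(1+2^s)/2$. If it is consistent, the recipe has density at least $P'/2$, while $P_j=P/f_j\le(1+2^{-s})P/2$.
- Otherwise $j$ is a sink. Where $P_j$ is nonzero it equals $(1+2^b)2^{2b-2}$, and the recipe has density at least $2^{3b-2}$.

The true joint density of the rows is therefore at most $\exp(4m+M2^{-b})\le2p^2$ times that of the recipe. It suffices to show that $\mathcal E$ has negligible probability under the recipe.

*Step 4: A reference experiment.* Keep the random ordering and the recipe, but discard the tables. Let each source be an independent uniform string with its own independent uniform pattern. Let $\mathcal C_0$ contain each string independently with probability $\rho$. Answer list queries from the set $\mathcal C^*$ consisting of $\mathcal C_0$ and the sources of the unbroken rows.

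Give a row the *mark* 0 if it has no source or is broken, 1 if it equals its source, and 2 if it differs from its source at a sink. In block $j$, the marks are independent with the following probabilities.

| Type of $j$ | Mark 0 | Mark 1 | Mark 2 |
|---|---|---|---|
| Root | 1/2 | 1/2 | 0 |
| Chain | 5/8 | 3/8 | 0 |
| Sink | 1/2 | 1/4 | 1/4 |

Given the ordering and the marks, the rows are independent uniform strings. The set $\mathcal C^*$ is determined by the rows, the marks, and $\mathcal C_0$. Consequently, given the marks, the whole run is independent of the ordering and of the pattern of the test row. Given the run and the ordering, the pairs are misordered independently, each with probability at least $1/2$. Fewer than $b/4$ are misordered with negligible probability.

To bound the chance of a nongeneric query, first let the types of the nodes be independent and uniform. We may do so because the three types have equal counts with probability at least $(p+1)^{-2}$, so conditioning on that event costs only a polynomial factor. Given the marks and the run, the types remain independent. By the table, the probabilities that a node is a root and that it is a sink are each at least $\alpha=(2/3)^m\ge p^{-1/4}$ times its probability of being in the chain.

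For a query set $A$, write $r=|R\setminus A|$, $a=|A\cap C|$, and $u=|A\cap W|$. The order within the chain is uniform and independent of the run. Hoeffding's (1963) inequalities, for independent variables and for sampling without replacement, give

$$u\ge\alpha a-v,\qquad r\ge\alpha(2b-a)-v,\qquad|A\cap C\cap V_t|\le at/b+v\ \ \text{for all }t. \tag{A.5}$$

These hold for all queries except with probability $O(Mp^3e^{-v^2/(2p)})$, which is negligible.

The inequalities (A.5) imply that $A$ is generic. Indeed, $F_0=-r$, $F_b=F-u$, and $F_t\le\max(F_0,F_b)+v$. Also $F=a+u-r-b$ and $v/\alpha=o(b)$.

- Either $r\ge2v$, or $a=2b-o(b)$ and $F\ge b-o(b)$. In both cases, $F_0\le\max(F,0)-2v$.
- Either $u\ge2v$, or $a=o(b)$ and $F\le-b+o(b)$. In both cases, $F_b\le\max(F,0)-2v$.

Thus $\mathcal E$ has negligible probability in the reference experiment.

*Step 5: Comparing the two experiments.* We compare probabilities of individual transcripts, as in Patarin (2008). Fix the ordering. A *transcript* records the rows, their sources and patterns, the other coins of the recipe, and all lists. It determines whether $\mathcal E$ occurs. Its *known strings* are the sources together with the listed strings that are not sources of unbroken rows. Call the transcript *regular* if

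1. all query sets are generic;
2. there are at most $M^4$ known strings, and their root parts are distinct;
3. no source of a broken row lies in a queried cube.

In the reference experiment, irregular transcripts have negligible probability, averaged over the ordering. Step 4 handles condition 1. For the other two, stop before the first nongeneric query and expose the points of each cube one at a time.

The expected number of points of $\mathcal C_0$ found is at most $M2^w=M^2$, so Markov's inequality bounds the number of known strings. By (A.4) with $t=0$, a queried cube contains at most $\theta/\rho$ points with any given root part. A repeated root part among the first $M^4$ known strings thus has probability at most $M^5\theta+M^22^{-2b}$. Finally, the sink coordinates of the source of a broken row are uniform and independent of the run. By (A.4) with $t=b$, condition 3 fails with probability at most $M^2\theta$.

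Now fix a regular transcript with $k$ sources and $\ell$ other known strings. Call a root part *unused* if no known string has it. Let $\mu_z$ be $\rho$ times the number of points with root part $z$ in the union of the queried cubes. Then $\mu_z\le M\theta$ and $\sum_z\mu_z\le M^2$. The reference probability of the transcript is at most

$$c\,(2^{-p}2^{-b})^k\rho^{\ell}\exp\Big(-\sum_{z\text{ unused}}\mu_z\Big), \tag{A.6}$$

where $c$ is the probability of the other coins of the recipe.

Under the recipe with random tables, each source is selected from $\mathcal C$ with probability $2^{-3b}$, and the requirements on different tables are independent. An unused table must put no codeword in a queried cube. This has probability at least $1-\mu_z\ge e^{-\mu_z-\mu_z^2}$.

The table of a known string $x$ must make $x$ a codeword, which has probability $\rho$. If $x$ is a source, the table must also have the recorded pattern, which has probability $2^{-b}$. Finally, it must put no other codeword in a queried cube. Condition on the pattern and on $x\in\mathcal C$. There are $2^{b-t}$ codewords that first differ from $x$ in pair $t$, and a uniformly chosen one has uniform coordinates outside $V_t$. By (A.4), their expected number in a given queried cube is at most $\theta$. The last requirement therefore has conditional probability at least $1-Mb\theta$.

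Since $2^{-3b}\rho=2^{-p}$, the probability of the transcript under the recipe is at least (A.6) multiplied by

$$(1-Mb\theta)^{M^4}e^{-M^3\theta}\ge1-2^{-w}.$$

The two joint laws of the ordering and the transcript thus have negligible total variation distance. By Step 4, $\mathcal E$ has negligible probability under the recipe, as Step 3 required. □

**Proof of Theorem 3.** Constants $C$ and $c$ depend only on $K$. Write $\|y\|_\Sigma^2=y^T\Sigma y$ and $a_j=e_j-\beta_j$, where $e_j$ is the $j$th coordinate vector. Let $\Gamma$ have columns $a_j/\sigma_j$, so that $\Gamma^T\Sigma\Gamma=I$. Put $H=\Gamma^T\hat\Sigma\Gamma$.

In block $j$, the coordinates of $\Gamma^TX$ other than the $j$th are independent standard normals, and the $j$th has variance at most $2K^2$. The covariance matrix therefore differs from $I$ only in row and column $j$. By Bessel's inequality, the difference has Frobenius norm at most $C$. Each entry is affected by at most two blocks, so $\|EH-I\|_F^2\le C/p$.

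Bernstein's inequality on a $1/4$-net of the sphere (Vershynin 2018, sec. 4.6) gives $\|H-EH\|_{\mathrm{op}}\le C/\sqrt m$ with probability at least $1-e^{-p}$. We may thus condition on a pooled sample for which

$$\|H-I\|_{\mathrm{op}}\le\tfrac12,\qquad\|H-I\|_F^2\le C(p/m+1/p). \tag{A.7}$$

Consider any regression coefficient $\hat\beta$ for node $j$, and put $\hat a=e_j-\hat\beta$. Then

$$\|\hat a\|_\Sigma^2\le2\|\hat a\|_{\hat\Sigma}^2\le2\hat\Sigma_{jj}\le3K.$$

The vector of total effects of $X_j$ is $t_j=\Sigma a_j/\sigma_j^2$. A row of block $j$ is distributed as $X+t_j(\xi-X_j)$, where $X\sim N(0,\Sigma)$ and $\xi\sim q_j$ are independent. Given the randomized values, the score (7) is therefore normal with mean $\hat\beta^Tt_j=1-\hat a^Tt_j$ and variance at most $C/\sum_hx_{hj}^2$. Its mean is 0 if the regressors contain no descendant of $j$.

All the denominators exceed $cm$ with probability at least $1-pe^{-cm}$. The modified-run argument in the proof of Theorem 1 now applies with $\eta=C\sqrt{\log p/m}\le1/4$. With total failure probability at most $1/p$, it shows that the selected vectors $\hat a_j=e_j-\hat\beta_j$ satisfy

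$$\hat a_j^T\Sigma a_j/\sigma_j^2\ge\zeta:=1-2\eta\quad\text{for all }j.$$

Put $r_j=\|\hat a_j\|_\Sigma/\sigma_j$. By the Cauchy–Schwarz inequality, $\zeta\le r_j\le2K$. Hence

$$\frac{\|\hat a_j-a_j\|_\Sigma^2}{\sigma_j^2}\le r_j^2+1-2\zeta=r_j^2-\zeta^2+4\eta^2\le4K^2\log\frac{r_j^2}{\zeta^2}+4\eta^2. \tag{A.8}$$

The $\hat a_j$ are the Gram–Schmidt residual vectors of $\hat\Sigma$ in the order $\hat\pi$. They are orthogonal with respect to $\hat\Sigma$, and $\prod_j\|\hat a_j\|_{\hat\Sigma}^2=\det\hat\Sigma$. Also $\prod_j\sigma_j^2=\det\Sigma$. Using $\log y\le y-1$, we obtain

$$\sum_j\log r_j^2=\sum_j\log\frac{\|\hat a_j\|_\Sigma^2}{\|\hat a_j\|_{\hat\Sigma}^2}+\log\det H\le\operatorname{tr}H^{-1}-p+\log\det H\le C\|H-I\|_F^2.$$

Sum (A.8) over $j$, and use (A.7), $-\log\zeta\le4\eta$, and $\sigma_j^2\le K$. □

## REFERENCES

Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018), "Learning and Testing Causal Models With Interventions," *Advances in Neural Information Processing Systems*, 31.

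Bello, K., and Honorio, J. (2018), "Computationally and Statistically Efficient Learning of Causal Bayes Nets Using Path Queries," *Advances in Neural Information Processing Systems*, 31.

Chevalley, M., Schwab, P., and Mehrjou, A. (2025), "Deriving Causal Order From Single-Variable Interventions: Guarantees & Algorithm," *International Conference on Learning Representations*.

Fu, F., and Zhou, Q. (2013), "Learning Sparse Causal Gaussian Networks With Experimental Intervention: Regularization and Coordinate Descent," *Journal of the American Statistical Association*, 108, 288–300.

Gao, M., Ding, Y., and Aragam, B. (2020), "A Polynomial-Time Algorithm for Learning Nonparametric Causal Graphs," *Advances in Neural Information Processing Systems*, 33.

Ghoshal, A., and Honorio, J. (2018), "Learning Linear Structural Equation Models in Polynomial Time and Sample Complexity," *International Conference on Artificial Intelligence and Statistics*.

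Gu, J., Fu, F., and Zhou, Q. (2019), "Penalized Estimation of Directed Acyclic Graphs From Discrete Data," *Statistics and Computing*, 29, 161–176.

Hauser, A., and Bühlmann, P. (2015), "Jointly Interventional and Observational Data: Estimation of Interventional Markov Equivalence Classes of Directed Acyclic Graphs," *Journal of the Royal Statistical Society*, Series B, 77, 291–318.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Hütter, J.-C., and Rigollet, P. (2020), "Estimation Rates for Sparse Linear Cyclic Causal Models," *Conference on Uncertainty in Artificial Intelligence*.

Lippe, P., Cohen, T., and Gavves, E. (2022), "Efficient Neural Causal Discovery Without Acyclicity Constraints," *International Conference on Learning Representations*.

Mazaheri, B., Zhang, J., and Uhler, C. (2026), "Relaxing Faithfulness With Intervention-Only Causal Discovery," arXiv:2607.11816.

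McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge: Cambridge University Press, pp. 148–188.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010), "Estimating Divergence Functionals and the Likelihood Ratio by Convex Risk Minimization," *IEEE Transactions on Information Theory*, 56, 5847–5861.

Patarin, J. (2008), "The 'Coefficients H' Technique," in *Selected Areas in Cryptography*, Berlin: Springer, pp. 328–345.

Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. (2014), "Causal Discovery With Continuous Additive Noise Models," *Journal of Machine Learning Research*, 15, 2009–2053.

Svitkina, Z., and Fleischer, L. (2011), "Submodular Approximation: Sampling-Based Algorithms and Lower Bounds," *SIAM Journal on Computing*, 40, 1715–1737.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

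Zhang, Y., and Li, H. (2026), "Causal Network Discovery From Interventional Count Data With Latent Linear DAGs," arXiv:2603.25838.
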